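# On Factor Models with Mostly Missing Data: EM Inference under Dependent Errors and Omitted Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the asymptotic distributions of the EM estimators of factors and factor loadings when each entry of a $T\times N$ panel is observed with a probability $q$ that may vanish. The complete data matrix is treated as fixed. Its leading singular values must be separated and sufficiently large, but no model is imposed on the remainder. After any number of iterations, including infinitely many, the EM estimators are asymptotically normal around the complete-data principal component estimators, and a plug-in variance estimator is consistent. For bounded data with strong factors and $N\asymp T$, the only requirement on the rate at which $q$ vanishes is $Nq/\ln N\to\infty$. In approximate factor models, our results extend the limit laws of Su, Miao and Jin (2019) to vanishing $q$ and to fits that omit some of the factors. When $q\to0$, heteroskedasticity-robust standard errors are valid despite serial and cross-sectional dependence.

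**JEL Classification:** C23, C33, C38, C55

**Key Words:** Design-based inference; EM algorithm; Factor models; Leave-one-out analysis; Matrix completion; Omitted factors

## 1 Introduction

For balanced panels, the inferential theory of principal component (PC) estimation of approximate factor models goes back to Bai (2003). When entries are missing, the usual remedy is the EM algorithm of Stock and Watson (2002). It alternates between imputing the missing entries by the estimated common component and recomputing the principal components. In statistics this iteration is called Hard-Impute (Mazumder et al. (2010)).

Su, Miao and Jin (2019, SMJ hereafter; published as Jin et al. (2021)) gave the first distribution theory for the algorithm. They let each entry be observed independently with probability $q$ and start from the rescaled zero-filled panel. Their Theorem 2.4 states that the estimated factors, loadings and common components are asymptotically normal as $N$, $T$ and the number of iterations diverge. There $q$ is fixed, the factors are strong, and their number is correctly specified.

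Two lines of research have developed since. The first admits dependent errors and more general missing patterns; see Bai and Ng (2021), Xiong and Pelger (2023), and Su and Wang (2025). The second admits very sparse observation. Chen et al. (2019) obtain normal limits for debiased matrix completion with i.i.d. Gaussian errors when $Nq$ is at least of order $(\ln N)^3$. Xia and Yuan (2021), Yan et al. (2024), and Huang and Gu (2026) treat linear forms, heteroskedastic PCs, and generalized factor models. These four papers assume independent errors and the correct rank. For matrices that are not of low rank, Chen and Li (2019) and Xu and Yuan (2021) bound the error in recovering the best low rank approximation. We are not aware of a distribution theory for dependent errors when $q$ is close to $\ln N/N$, or of one for the EM estimator with omitted strong factors at any $q<1$.

In this paper we cover both cases. As in design-based inference (Abadie et al. (2020)), we condition on the complete data and use only the randomness of the missing pattern. Our main result, Theorem 2.3, compares the EM estimators with the PC estimators of the complete data. It goes beyond the above results in four ways.

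1. The residual is an arbitrary matrix. It may contain dependent errors and omitted factors as strong in order as the fitted ones.
2. For bounded data with strong factors and $N\asymp T$, it suffices that $Nq/\ln N\to\infty$. The order $\ln N$ is already needed for every period to contain an observation.
3. The number of iterations $\ell$ may be any sequence, including $\ell=\infty$. The influence function depends on $\ell$ explicitly.
4. Inference is feasible, and when $q\to0$ no error covariance matrix needs to be estimated.

The limit laws in SMJ's Theorem 2.4 follow as a special case. Our results do not dominate the literature in every respect. We consider only uniform random missing, our normal limits are pointwise, and under independent errors pointwise results are known for weaker signals than we allow.

The proofs use leave-one-out sequences, following Abbe et al. (2020), Ma et al. (2020), and especially Ding and Chen (2020), who study a related iteration for noiseless matrices. We combine them with a curvature inequality for truncated singular value decompositions (SVDs) and a level-set argument in the spirit of Bilu and Linial (2006).

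Section 2 develops the conditional theory, Section 3 applies it to approximate factor models, and Section 4 concludes. Appendices A and B prove the main results, and Appendix C proves the technical lemmas.

NOTATION. For a matrix $A$, the Frobenius, spectral and entrywise maximum norms are $\|A\|$, $\|A\|_{\rm sp}$ and $\|A\|_\infty$. The largest row norm is $\|A\|_{2,\infty}$, and $\|A\|_{\rm rc}=\|A\|_{2,\infty}\vee\|A'\|_{2,\infty}$. We write $\langle A,B\rangle={\rm tr}(A'B)$, $\circ$ for the Hadamard product, $\sigma_r(A)$ for the $r$th largest singular value, $\mu_{\min}$ for the smallest eigenvalue, and $S_R(A)$ for the rank-$R$ truncated SVD. If $A$ is $T\times N$, then $A_{it}$ is its $(t,i)$th element, $A_{\cdot t}\in\mathbb R^N$ its $t$th row, and $A_{i\cdot}\in\mathbb R^T$ its $i$th column. Let $n=N+T$ and $\delta_{NT}=\sqrt N\wedge\sqrt T$. We abbreviate "with probability approaching one" to w.p.a.1.

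## 2 Large Dimensional Panels with Random Missing

In this section the complete $T\times N$ data matrix $X$ is nonrandom. For random $X$, all statements are conditional on it.

### 2.1 EM estimation

Let $g_{it}$ indicate that $X_{it}$ is observed. Let $G$ be the matrix of these indicators and $\tilde q$ their average. For a fixed number $R$ of factors, the algorithm studied by SMJ is

$$\hat C^{(0)}=S_R(G\circ X/\tilde q),\qquad \hat C^{(\ell+1)}=S_R\big(\hat C^{(\ell)}+G\circ(X-\hat C^{(\ell)})\big).\tag{2.1}$$

If $\hat C^{(\ell)}=\hat U\hat\Sigma\hat V'$ is the SVD, the estimated factors and loadings are $\hat F^{(\ell)}=\sqrt T\hat U$ and $\hat\Lambda^{(\ell)}=\hat V\hat\Sigma/\sqrt T$, with rows $\hat F_t^{(\ell)}$ and $\hat\lambda_i^{(\ell)}$. Their complete-data counterparts are

$$C^*=S_R(X)=U\Sigma V',\qquad F^*=\sqrt TU,\qquad\Lambda^*=V\Sigma/\sqrt T.$$

Let $E=X-C^*$. Signs are chosen so that $U'\hat U$ has a nonnegative diagonal.

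### 2.2 Convergence of the iterations

Write $\sigma_r=\sigma_r(X)$, $\sigma=\sigma_R$, $\bar\sigma=\sigma/\sqrt{NT}$ and $\rho=\sigma_{R+1}/\sigma_R$. Define

$$m=\|X\|_{\rm rc}\vee\Big(\|X\|_\infty\sqrt{\tfrac{\ln n}{q}}\Big),\qquad\theta=\frac m{\sigma\sqrt q},\qquad\eta=\theta\sqrt{\ln n},\qquad\zeta=\eta\ln(e+1/\eta).$$

We impose three assumptions.

**Assumption A.1** The $g_{it}$ are i.i.d. Bernoulli$(q)$ with $q=q_{NT}\in(0,1]$. They are independent of $X$ and of any latent variables that generate it.

**Assumption A.2** For a constant $c_0>0$, $\sigma_r-\sigma_{r+1}\ge c_0\sigma_1>0$ for $r=1,\dots,R$.

**Assumption A.3** $\eta\to0$.

Assumption A.2 identifies the first $R$ principal components. It implies $\rho\le1-c_0$ but does not require $\rho$ to be small. In Assumption A.3, $\eta\sigma$ is the order of the matrix Bernstein bound on $\|G\circ X/q-X\|_{\rm sp}$. So this is just the standard sufficient condition for consistency of the initial estimator.

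From now on, $M$ denotes a constant that depends only on $R$ and $c_0$ and may change between occurrences, and $a\lesssim b$ means $a\le Mb$. The first theorem shows that $\hat C^{(\infty)}$ is well defined.

**Theorem 2.1** *Suppose Assumptions A.1–A.2 hold. There is $\eta_0>0$, depending only on $R$ and $c_0$, such that if $\eta\le\eta_0$, then with probability at least $1-n^{-5}$ the iterates converge to a rank-$R$ matrix $\hat C^{(\infty)}$, and for all $\ell$*

$$\|\hat C^{(\ell)}-\hat C^{(\infty)}\|\le\kappa^\ell\|\hat C^{(0)}-\hat C^{(\infty)}\|,\qquad\kappa=\frac{1-q}{1-q\rho}+Mq\zeta\le1-\frac{c_0q}2.$$

*If Assumption A.3 also holds, then $\sup_{0\le\ell\le\infty}\|\hat C^{(\ell)}-C^*\|=O_P(\theta\sigma)$.*

For noiseless low rank matrices, related convergence results appear in Ding and Chen (2020) and Vu et al. (2022).

### 2.3 Asymptotic distributions of the EM estimators

Let $z_{it}=g_{it}/q-1$ and $E^{(\ell)}=E+(1-q)^\ell C^*$, with $E^{(\infty)}=E$. Define the influence functions

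$$\phi_{F,t}^{(\ell)}=(\Lambda^{*\prime}\Lambda^*)^{-1}\sum_{i=1}^N\lambda_i^*E_{it}^{(\ell)}z_{it},\qquad\phi_{\Lambda,i}^{(\ell)}=\frac1T\sum_{t=1}^TF_t^*E_{it}^{(\ell)}z_{it}.$$

Each is a sum of independent centered terms. Denote their variance matrices by $\Psi_{F,t}^{(\ell)}$ and $\Psi_{\Lambda,i}^{(\ell)}$. We begin with a mean square expansion.

**Theorem 2.2** *Suppose Assumptions A.1–A.3 hold. Then, uniformly in $0\le\ell\le\infty$,*

$$\frac1T\sum_{t=1}^T\big\|\hat F_t^{(\ell)}-F_t^*-\phi_{F,t}^{(\ell)}\big\|^2+\frac1{N\bar\sigma^2}\sum_{i=1}^N\big\|\hat\lambda_i^{(\ell)}-\lambda_i^*-\phi_{\Lambda,i}^{(\ell)}\big\|^2=O_P\big((\zeta+\rho)^2\theta^2\big).$$

For the pointwise results, let $t$, $i$ and $\ell\in\{0,1,\dots,\infty\}$ be arbitrary nonrandom sequences. We measure the scales of period $t$ and unit $i$ by

$$s_{F,t}=\bar\sigma+\Big[\frac1N\sum_{j=1}^N(|C_{jt}^*|+|E_{jt}|)^4\Big]^{1/4},\qquad s_{\Lambda,i}=\bar\sigma+\Big[\frac1T\sum_{s=1}^T(|C_{is}^*|+|E_{is}|)^4\Big]^{1/4}.$$

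Normality requires a rate condition and a nondegenerate variance.

**Assumption A.4** For a constant $c>0$,

(i) $\sqrt{Nq}\,\theta\zeta\to0$ and $\mu_{\min}(Nq\Psi_{F,t}^{(\ell)})\ge c\,s_{F,t}^2/\bar\sigma^2$;

(ii) $\sqrt{Tq}\,\theta\zeta\to0$ and $\mu_{\min}(Tq\Psi_{\Lambda,i}^{(\ell)})\ge c\,s_{\Lambda,i}^2$.

The next theorem is our main result.

**Theorem 2.3** *Suppose Assumptions A.1–A.3 hold. Then*

*(i) $\hat F_t^{(\ell)}-F_t^*=\phi_{F,t}^{(\ell)}+O_P\big(\bar\sigma^{-1}s_{F,t}[\theta\zeta+\theta(Nq)^{-1/4}]\big)$, and under Assumption A.4(i),*

$$(\Psi_{F,t}^{(\ell)})^{-1/2}(\hat F_t^{(\ell)}-F_t^*)\xrightarrow{d}N(0,I_R);$$

*(ii) $\hat\lambda_i^{(\ell)}-\lambda_i^*=\phi_{\Lambda,i}^{(\ell)}+O_P\big(s_{\Lambda,i}[\theta\zeta+\theta(Tq)^{-1/4}]\big)$, and under Assumption A.4(ii),*

$$(\Psi_{\Lambda,i}^{(\ell)})^{-1/2}(\hat\lambda_i^{(\ell)}-\lambda_i^*)\xrightarrow{d}N(0,I_R);$$

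*(iii) under both parts of Assumption A.4, the convergence is joint and the two limits are independent.*

**Remark 1 (Sparse observation)** Let the entries of $X$ be bounded and $\bar\sigma$ be bounded away from zero. If $q\delta_{NT}^2\ge\ln n$, then $\theta^2\asymp1/(q\delta_{NT}^2)$. For $N\asymp T$, Assumption A.3 and both rate conditions in Assumption A.4 therefore reduce to $Nq/\ln N\to\infty$. In the other direction, if $Nq\le\frac12\ln T$, then $T(1-q)^N\to\infty$, so w.p.a.1 some period contains no observation.

**Remark 2 (Weak factors)** Let the entries be bounded, $N\asymp T$, and $\sigma^2\asymp N^\alpha T$ with $0<\alpha\le1$. Theorems 2.1–2.2 apply when $N^\alpha q/\ln N\to\infty$. The rate conditions in Assumption A.4 hold when $N^{2\alpha-1}q/(\ln N)^3\to\infty$. For fixed $q$ this is the range $\alpha>1/2$ in which Bai and Ng (2023) obtain normality with complete data.

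### 2.4 Inference on the factors and factor loadings

For an observed entry, put $\hat E_{it}=X_{it}-\hat C_{it}^{(\ell)}+(1-\tilde q)^\ell\hat C_{it}^{(\ell)}$. For $\ell=\infty$ this is the ordinary residual. Suppressing $\ell$, define

$$\hat\Psi_{F,t}=\frac{1-\tilde q}{\tilde q^2}(\hat\Lambda'\hat\Lambda)^{-1}\sum_{i=1}^Ng_{it}\hat E_{it}^2\hat\lambda_i\hat\lambda_i'\,(\hat\Lambda'\hat\Lambda)^{-1},\qquad\hat\Psi_{\Lambda,i}=\frac{1-\tilde q}{\tilde q^2T^2}\sum_{t=1}^Tg_{it}\hat E_{it}^2\hat F_t\hat F_t'.$$

These estimators are consistent under no further conditions.

**Theorem 2.4** *Suppose Assumptions A.1–A.3 hold. Then $\Psi_{F,t}^{-1/2}\hat\Psi_{F,t}\Psi_{F,t}^{-1/2}\xrightarrow{P}I_R$ under Assumption A.4(i), and $\Psi_{\Lambda,i}^{-1/2}\hat\Psi_{\Lambda,i}\Psi_{\Lambda,i}^{-1/2}\xrightarrow{P}I_R$ under Assumption A.4(ii).*

## 3 Approximate Factor Models with a Vanishing Observation Probability

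We now let $X_{it}=C_{it}^0+\varepsilon_{it}$, where $C_{it}^0=\lambda_i^{0\prime}F_t^0$ has $R_0$ factors, and run the algorithm with any $1\le R\le R_0$. The indices $i$ and $t$ are fixed. Since $\theta$ and $\zeta$ are now random, conditions on them are meant in probability.

### 3.1 Asymptotic properties of the EM estimators

**Assumption A.5** (i) $F_t^0$, $\lambda_i^0$ and $\varepsilon_{it}$ have uniformly bounded fourth moments, and $\|\varepsilon\|_{\rm sp}=O_P(\sqrt n)$.

(ii) $F^{0\prime}F^0/T\xrightarrow{P}\Sigma_F>0$ and $\Lambda^{0\prime}\Lambda^0/N\xrightarrow{P}\Sigma_\Lambda>0$, and $\Sigma_\Lambda\Sigma_F$ has distinct eigenvalues.

Write $\Sigma_\Lambda^{1/2}\Sigma_F\Sigma_\Lambda^{1/2}=\Upsilon D\Upsilon'$ with eigenvalues in descending order, and let $Q=D^{1/2}\Upsilon'\Sigma_\Lambda^{-1/2}$. Let $\check F$ and $\check\Lambda$ be the complete-data PC estimators with $R_0$ factors, and let

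$$\check H=(\Lambda^{0\prime}\Lambda^0/N)(F^{0\prime}\check F/T)(\check\Lambda'\check\Lambda/N)^{-1}.$$

**Assumption A.6** $\check F'F^0/T\xrightarrow{P}Q$ and $\check H\xrightarrow{P}Q^{-1}$. The sums $N^{-1/2}\sum_j\lambda_j^0\varepsilon_{jt}$ and $T^{-1/2}\sum_sF_s^0\varepsilon_{is}$ are $O_P(1)$, and

$$\check F_t-\check H'F_t^0=[D^{-1}Q+o_P(1)]\frac1N\sum_j\lambda_j^0\varepsilon_{jt}+O_P(\delta_{NT}^{-2}),$$

$$\check\lambda_i-\check H^{-1}\lambda_i^0=[(Q')^{-1}+o_P(1)]\frac1T\sum_sF_s^0\varepsilon_{is}+O_P(\delta_{NT}^{-2}).$$

Assumption A.6 does not involve missing data. It records the standard complete-data expansions, which Bai (2003) proves under weak serial and cross-sectional dependence. They are also the case $q=1$ of SMJ's Theorem 2.2 and Lemma A.2.

Let $J=(I_R,0)$ be $R\times R_0$. The part of $C_{it}^0$ due to the first $R$ factors is $C_{it}^R=\lambda_i^{0\prime}Q'J'J(Q')^{-1}F_t^0$. Define

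$$e_{it}^{(\ell)}=\varepsilon_{it}+(C_{it}^0-C_{it}^R)+(1-q)^\ell C_{it}^R,\qquad\xi_{it}^{(\ell)}=q\varepsilon_{it}+(g_{it}-q)e_{it}^{(\ell)}.$$

The following theorem centers the estimators at the true factors and loadings.

**Theorem 3.1** *Suppose Assumptions A.1, A.5 and A.6 hold. Let $\ell\in\{0,1,\dots,\infty\}$ be any nonrandom sequence.*

*(i) If $\sqrt{Nq}\,\theta\zeta\to0$, then*

$$\sqrt{Nq}\,(\hat F_t^{(\ell)}-J\check H'F_t^0)=JD^{-1}Q\frac1{\sqrt{Nq}}\sum_j\lambda_j^0\xi_{jt}^{(\ell)}+o_P(1).$$

*(ii) If $\sqrt{Tq}\,\theta\zeta\to0$, then*

$$\sqrt{Tq}\,(\hat\lambda_i^{(\ell)}-J\check H^{-1}\lambda_i^0)=J(Q')^{-1}\frac1{\sqrt{Tq}}\sum_sF_s^0\xi_{is}^{(\ell)}+o_P(1).$$

*(iii) If $R=R_0$ and $\sqrt q\,\delta_{NT}\theta\zeta\to0$, then*

$$\hat C_{it}^{(\ell)}-C_{it}^0=\frac{\lambda_i^{0\prime}\Sigma_\Lambda^{-1}}{Nq}\sum_j\lambda_j^0\xi_{jt}^{(\ell)}+\frac{F_t^{0\prime}\Sigma_F^{-1}}{Tq}\sum_sF_s^0\xi_{is}^{(\ell)}+o_P\Big(\frac1{\sqrt q\,\delta_{NT}}\Big).$$

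*When $R=R_0$, one may replace $\check H$ by SMJ's rotation $\hat H^{(\ell)}$, which is defined like $\check H$ with $(\hat F^{(\ell)},\hat\Lambda^{(\ell)})$ in place of $(\check F,\check\Lambda)$.*

**Remark 3 (Comparison with SMJ's Theorem 2.4)** SMJ fix $q$ and assume moments of orders $4/\gamma_1$ for the factors and $4/\gamma_2$ for the loadings, with $\gamma_1,\gamma_2\in(0,1)$. Then

$$\theta^2=O_P\big(T^{\gamma_1/2-1}+N^{\gamma_2/2-1}+(NT)^{-1/2}\ln n\big),\qquad\theta\zeta\lesssim\theta^2(\ln n)^{3/2}.$$

Their rate conditions include $\sqrt NT^{3\gamma_1/4-1}\to0$ and $\sqrt TN^{3\gamma_2/4-1}\to0$, and these imply all of ours. For $R=R_0$ we have

$$\xi_{it}^{(\ell)}=\varepsilon_{it}g_{it}+(1-q)^\ell C_{it}^0(g_{it}-q).$$

As $\ell\to\infty$ at any rate, or for $\ell=\infty$, only the first term matters. We thus obtain their influence functions, and their Assumption A.4 gives their limit laws. We do not use their uniform convergence Assumption A.5, and we do not claim that the remainders are uniform in $i$ and $t$.

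**Remark 4 (Vanishing $q$)** Let $N\asymp T$ and let the factors and loadings be bounded. The rate conditions hold if the errors are bounded and $Nq/\ln N\to\infty$. They also hold if the errors have uniformly sub-Gaussian marginals and $Nq\ge(\ln N)^2$, since then $m^2=O_P(N)$. With bounded data, part (iii) needs only $q(N\wedge T)/\ln n\to\infty$, whatever the ratio $N/T$.

If $q\to0$ and $\ell q\to\tau$, then $(1-q)^\ell\to e^{-\tau}$. Hence a fixed number of iterations leaves the first-order behavior of the initial estimator unchanged. The term contributed by the initial estimator disappears only when $\ell q\to\infty$.

**Remark 5 (Omitted factors)** For $R<R_0$ the EM estimators remain centered at the leading factors and loadings. The omitted factors enter only through the mean-zero term $(g_{it}-q)(C_{it}^0-C_{it}^R)$. This case arises in practice: the empirical application in SMJ uses only the first factor.

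### 3.2 Inference when most entries are missing

When $q\to0$, the error caused by missing entries dominates the sampling error of the complete-data estimator. The variance estimators of Section 2.4 are then valid for the true factors and loadings.

**Theorem 3.2** *Suppose Assumptions A.1, A.5 and A.6 hold, $q\to0$, and $\sqrt{nq}\,\theta\zeta\to0$. Suppose the smallest eigenvalues of $N^{-1}\sum_j\lambda_j^0\lambda_j^{0\prime}(e_{jt}^{(\ell)})^2$ and $T^{-1}\sum_sF_s^0F_s^{0\prime}(e_{is}^{(\ell)})^2$ are bounded away from zero in probability. Then*

$$\hat\Psi_{F,t}^{-1/2}(\hat F_t^{(\ell)}-J\check H'F_t^0)\xrightarrow{d}N(0,I_R),\qquad\hat\Psi_{\Lambda,i}^{-1/2}(\hat\lambda_i^{(\ell)}-J\check H^{-1}\lambda_i^0)\xrightarrow{d}N(0,I_R).$$

*If in addition $R=R_0$, and $\|\lambda_i^0\|$ and $\|F_t^0\|$ are bounded away from zero in probability, then*

$$(\hat\lambda_i'\hat\Psi_{F,t}\hat\lambda_i+\hat F_t'\hat\Psi_{\Lambda,i}\hat F_t)^{-1/2}(\hat C_{it}^{(\ell)}-C_{it}^0)\xrightarrow{d}N(0,1).$$

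Theorem 3.2 assumes no central limit theorem for the errors. It also avoids the stationarity, sparsity and thresholding that SMJ use to handle cross-sectional dependence at fixed $q$.

## 4 Conclusion

We have obtained normal limits and consistent variance estimators for the EM estimators at every iteration by conditioning on the complete data. The theory allows dependent errors, omitted factors, and observation probabilities of any order larger than $\ln N/N$ in bounded panels with strong factors and $N\asymp T$.

Two cases are not covered. One is unknown heterogeneous missing probabilities. The other is $R>R_0$, where Assumption A.2 fails; Choi et al. (2023) and Liao et al. (2026) study overspecified ranks for other estimators.

## APPENDIX

## A Proofs of the main results in Section 2

The lemmas stated here are proved in Appendix C. The iteration (2.1) and Assumptions A.1–A.3 are invariant under transposition. We therefore state results for rows and use their column versions without comment. Throughout, $\eta\le\eta_0$ with $\eta_0$ sufficiently small.

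Let $Z$ be the matrix of the $z_{it}$, $Z_t={\rm diag}(z_{1t},\dots,z_{Nt})$, and $\Delta^{(\ell)}=\hat C^{(\ell)}-C^*$. We have $\sigma^2\le\|X\|^2\le\delta_{NT}^2m^2$ and $C_{it}^*=X_{\cdot t}'V\Sigma^{-1}U'X_{i\cdot}$. The rows and columns of $C^*$ and $E$ are projections of those of $X$. Hence

$$\theta^2\ge\frac1{q\delta_{NT}^2},\qquad\|A\|_{\rm rc}\le m,\qquad\|A\|_\infty\le2m\sqrt{\frac q{\ln n}}\qquad(A=X,C^*,E).\tag{A.1}$$

In particular, $nq\ge\ln n/\eta^2$, so $n$ is large. Also $m=\theta\sqrt q\,\sigma\le\eta\sigma$ and $\tilde q/q-1=O_P(\theta^2)$.

For a rank-$R$ matrix $C$, let $U_C$ and $V_C$ contain its singular vectors, and let $\Pi_C=V_CV_C'$. For two such matrices, $C(I-\Pi_{\tilde C})=(C-\tilde C)(I-\Pi_{\tilde C})$. This identity and $V_C=C'U_C(U_C'CV_C)^{-1}$ give

$$\|(I-\Pi_{\tilde C})V_C\|=\frac{\|\Pi_C-\Pi_{\tilde C}\|}{\sqrt2}\le\frac{\|C-\tilde C\|}{\sigma_R(C)},\qquad\|V_C\|_{2,\infty}\le\frac{\|C\|_{\rm rc}}{\sigma_R(C)},\tag{A.2}$$

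$$C-\tilde C=aV_{\tilde C}'+U_Cb'\quad\text{with}\quad\|a\|\vee\|b\|\le\|C-\tilde C\|.\tag{A.3}$$

So if $B$ vanishes outside row $t$,

$$|\langle B,C-\tilde C\rangle|\le\big(\|V_{\tilde C}'B_{\cdot t}\|+\|U_C\|_{2,\infty}\|B_{\cdot t}\|\big)\|C-\tilde C\|.\tag{A.4}$$

Let $\mathcal T=\{aV'+Ub'\}$, and let $\mathcal P(A)=AVV'+UU'A(I-VV')$ be the orthogonal projection onto it.

For each row or column $k$, let $Z^{[k]}$ be $Z$ with that row or column set to zero. Define the leave-one-out sequence

$$C^{(0,k)}=S_R(X+Z^{[k]}\circ X),\qquad C^{(\ell+1,k)}=S_R\big(C^{(\ell,k)}+q(\mathbf 1+Z^{[k]})\circ(X-C^{(\ell,k)})\big),$$

where $\mathbf 1$ is the matrix of ones and ties in the SVD are broken by a fixed measurable rule. This sequence is independent of row or column $k$ of $G$.

The proof of Theorem 2.1 rests on three lemmas. The first is an instance of the positive reach inequality of Federer (1959).

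**Lemma A.1** *(i) If ${\rm rank}(\tilde C)\le{\rm rank}(C)=R$, $B'C=0$ and $CB'=0$, then $|\langle B,\tilde C-C\rangle|\le\|B\|_{\rm sp}\|\tilde C-C\|^2/(2\sigma_R(C))$.*

*(ii) If $\sigma_{R+1}(\cdot)/\sigma_R(\cdot)\le r<1$ for both $Y$ and $\tilde Y$, then $D=S_R(Y)-S_R(\tilde Y)$ satisfies $(1-r)\|D\|^2\le\langle Y-\tilde Y,D\rangle$.*

**Lemma A.2** *On an event $\mathcal E$ of probability at least $1-n^{-5}$, the following hold for all $t$.*

*(i) $|\tilde q/q-1|\lesssim\sqrt{\ln n/(NTq)}$. For $A=X,C^*,E$, $\|Z\circ A\|_{\rm sp}\lesssim\eta\sigma$ and $\|Z_tA_{\cdot t}\|\lesssim m/\sqrt q$.*

*(ii) The sum of the entries of any $k_1\times k_2$ submatrix of $Z$ is at most $M\{\sqrt{k_1k_2(k_1+k_2)\ln n/q}+(k_1+k_2)\ln n/q\}$ in absolute value.*

*(iii) Let $V_1,V_2\in\{V\}\cup\{V_{C^{(\ell,t)}}:\ell\le n\}$ and $w=(\|V_1\|_{2,\infty}\vee\|V_2\|_{2,\infty})\sqrt{\ln n/q}$. Then $\|V_1'Z_tV_2\|\lesssim w+w^2$ and $\|V_1'Z_tX_{\cdot t}\|\lesssim wm$.*

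Put $K=10/c_0$. Let $\mathcal C_\ell$ consist of $C^*$ and all matrices of rank at most $R$ within Frobenius distance $Km$ of one of $\hat C^{(0)},\dots,\hat C^{(\ell)}$.

**Lemma A.3** *Suppose $\mathcal E$ occurs, $\ell\le n$, and for all $j\le\ell$ and all $k$,*

$$\|\Delta^{(j)}\|\le\sigma/4,\qquad\|\hat C^{(j)}\|_{\rm rc}\le Km,\qquad\|\hat C^{(j)}-C^{(j,k)}\|\le Km.\tag{A.5}$$

*Then for all $C,\tilde C\in\mathcal C_\ell$ and all $t$:*

*(i) $\sigma_R(C)\ge\sigma/2$, $\|V_C\|_{2,\infty}\lesssim\theta\sqrt q$, $\|Z_tV_C\|\lesssim q^{-1/2}$, $\|V_C'Z_tV_{\tilde C}\|\lesssim\eta$, and $\|V_C'Z_tX_{\cdot t}\|\lesssim\eta m$;*

*(ii) $\|Z\circ(X-C)\|_{\rm sp}\lesssim\zeta\sigma$;*

*(iii) $|\langle Z\circ D_1,D_2\rangle|\lesssim\zeta\|D_1\|\|D_2\|$ whenever each $D_j$ lies in $\mathcal T$ or is a difference of two members of $\mathcal C_\ell$.*

**Proof of Theorem 2.1.** Work on $\mathcal E$. We use repeatedly that $|\langle B,D\rangle|\le\sqrt{2R}\|B\|_{\rm sp}\|D\|$ if ${\rm rank}(D)\le2R$. Steps 1–3 show that for $\ell\le n$,

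$$\|\Delta^{(\ell)}\|\le\zeta\sigma,\qquad\|\hat C^{(\ell)}\|_{\rm rc}\le2m,\qquad\max_k\|\hat C^{(\ell)}-C^{(\ell,k)}\|\le m.\tag{A.6}$$

*Step 1: the initial estimator.* Let $\bar C=S_R(X+Z\circ X)=(\tilde q/q)\hat C^{(0)}$. Setting a row or column to zero does not increase a spectral norm. By Weyl's inequality, Lemma A.1(ii) therefore applies with $r=1-c_0/2$ to $X$, $X+Z\circ X$ and $X+Z^{[k]}\circ X$. So $\bar C$ and all $C^{(0,k)}$ are within $M\eta\sigma$ of $C^*$.

Put $h=\|\bar C\|_{\rm rc}$ and $d=\max_k\|\bar C-C^{(0,k)}\|$. By (A.2) and Lemma A.2(iii), $\|V_{C^{(0,t)}}'Z_tX_{\cdot t}\|\lesssim\eta(h+d)$. Lemma A.1(ii), (A.4) and Lemma A.2(i) then give $d\lesssim\eta(h+d)$. Moreover,

$$\|\bar C_{\cdot t}\|=\|\Pi_{\bar C}(X_{\cdot t}+Z_tX_{\cdot t})\|\le m+M\eta(h+d)+M\frac d\sigma\frac m{\sqrt q}\le m+M\eta(h+d).$$

Thus $h\le3m/2$ and $d\lesssim\eta m$. Finally, $\|\hat C^{(0)}-\bar C\|\lesssim\sigma\sqrt{\ln n/(NTq)}\le\eta m$. Since $\eta/\zeta$ is small, (A.6) holds for $\ell=0$.

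*Step 2: one iteration.* Write

$$\Phi(C)=C+G\circ(X-C)=C^*+qE+(1-q)(C-C^*)+qZ\circ(X-C).$$

Suppose Lemma A.3 applies to $\mathcal C_\ell$, and let $C,\tilde C\in\mathcal C_\ell$ be within $2\zeta\sigma$ of $C^*$. Consider $Y=\Phi(C)$ and $\tilde Y=\Phi(\tilde C)-qB$ in three cases:

- (a) $\tilde C=C^*$ and $B=Z\circ E$, so that $S_R(\tilde Y)=C^*$;
- (b) $B=(Z-Z^{[k]})\circ(X-\tilde C)$, which gives the leave-one-out update;
- (c) $B=0$.

By Lemma A.3(ii), $\sigma_R(Y)\ge(1-M\zeta)\sigma$ and $\sigma_{R+1}(Y)\le\|Y-C\|_{\rm sp}\le q(\rho+M\zeta)\sigma$. The same bounds hold for $\tilde Y$. So Lemma A.1(ii) applies with

$$r=q(\rho+M\zeta)\le1-c_0/2.\tag{A.7}$$

Let $D=C-\tilde C$ and $D^+=S_R(Y)-S_R(\tilde Y)$. We have $Y-\tilde Y=(1-q)D-qZ\circ D+qB$. If $S_R(Y)$ and $S_R(\tilde Y)$ also lie in $\mathcal C_\ell$, Lemma A.3(iii) gives

$$\|D^+\|\le\kappa\|D\|+\frac{2q}{c_0}\frac{|\langle B,D^+\rangle|}{\|D^+\|},\tag{A.8}$$

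with $0/0=0$ and $\kappa$ as in the theorem. The bound on $\kappa$ follows from $(1-q)/(1-q\rho)\le1-c_0q$.

*Step 3: induction up to $n$.* Assume (A.6) through step $\ell<n$. We first verify the cruder bounds (A.5) at $\ell+1$.

By Lemma A.1(ii) and (A.7) in case (a), $\|\Delta^{(\ell+1)}\|\lesssim\zeta\sigma$. Rows of $\hat C^{(\ell+1)}$ are projections of rows of $\Phi(\hat C^{(\ell)})$, so their norms are at most $3m$. In case (b) with $\tilde C=C^{(\ell,k)}$, the bound $|qz_{it}|\le1$ gives

$$\|Y-\tilde Y\|\le\|(\mathbf 1-G)\circ D\|+q\|B\|\le m+4m,$$

and hence $\|D^+\|\le Km$. So Lemma A.3 applies to $\mathcal C_{\ell+1}$, and (A.8) is available.

Case (a) now gives $\|\Delta^{(\ell+1)}\|\le\kappa\zeta\sigma+Mq\eta\sigma\le\zeta\sigma$.

For any $C_1,C_2\in\mathcal C_{\ell+1}$, the vector $(C_1)_{\cdot t}$ lies in the span of $V_{C_1}$ and has norm at most $2Km$. Lemmas A.2(i) and A.3(i) thus give

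$$\|V_{C_2}'Z_t(X-C_1)_{\cdot t}\|\lesssim\eta m,\qquad\|Z_t(X-C_1)_{\cdot t}\|\lesssim m/\sqrt q.$$

The first bound yields

$$\|\hat C^{(\ell+1)}_{\cdot t}\|=\|V_{\hat C^{(\ell+1)}}'\Phi(\hat C^{(\ell)})_{\cdot t}\|\le2(1-q)m+qm+Mq\eta m\le2m.$$

Both bounds, with (A.4) and (A.8) in case (b), yield $\|D^+\|\le\kappa\|D\|+Mq\eta m\le m$. This completes the induction. Iterating the last recursion from Step 1 also gives

$$\max_{\ell\le n}\max_k\|\hat C^{(\ell)}-C^{(\ell,k)}\|\lesssim\eta m.\tag{A.9}$$

*Step 4: iterations beyond $n$.* Let $d_j=\|\hat C^{(j+1)}-\hat C^{(j)}\|$. Case (c) gives $d_j\le\kappa^j\sigma$ for $j<n$. Since $nq\ge\ln n/\eta^2$, we have $\sum_{j\ge n-1}\kappa^j\sigma\le n^{-8}\sigma\le m$.

Suppose $d_j\le\kappa^j\sigma$ for all $j<\ell$, where $\ell\ge n$. Then $\hat C^{(\ell-1)}$ and $\hat C^{(\ell)}$ are within $m$ of $\hat C^{(n)}$. By (A.7), $d_\ell\le2d_{\ell-1}/c_0$, so $\hat C^{(\ell+1)}\in\mathcal C_n$. Now (A.8) gives $d_\ell\le\kappa d_{\ell-1}$. The iterates therefore converge within $\mathcal C_n$, and

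$$\sup_{n\le\ell\le\infty}\|\hat C^{(\ell)}-\hat C^{(n)}\|\le n^{-8}\sigma.\tag{A.10}$$

By (A.7), the map $S_R\circ\Phi$ is Lipschitz on the iterates and their limit, so the limit is a fixed point. Case (c) with $\tilde C=\hat C^{(\infty)}$ gives the stated contraction.

*Step 5: the rate.* For $A=X,E$ and $\Delta=C-C^*$ with ${\rm rank}(C)\le R$, apply Lemma A.1(i) to $Z\circ A-\mathcal P(Z\circ A)$. This gives

$$|\langle Z\circ A,\Delta\rangle|\le\|\mathcal P(Z\circ A)\|\|\Delta\|+M\eta\|\Delta\|^2.$$

Use this in Step 1 and in case (a) of (A.8), and absorb the terms containing $\eta$. We obtain

$$\max_{\ell\le n}\|\Delta^{(\ell)}\|\lesssim\|\mathcal P(Z\circ X)\|+\|\mathcal P(Z\circ E)\|+\sigma|\tilde q/q-1|.$$

Also $\mathbb E\|\mathcal P(Z\circ A)\|^2\le q^{-1}\sum_{i,t}A_{it}^2(\|U_t\|^2+\|V_i\|^2)\le2R\theta^2\sigma^2$, where $U_t$ and $V_i$ are rows of $U$ and $V$. Together with (A.10), this proves the last claim. ■

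To prove Theorem 2.2 we linearize the iteration. Define

$$\mathcal W(A)=EA'U\Sigma^{-1}V'+U\Sigma^{-1}V'A'E.$$

This is the Weingarten map of the rank-$R$ matrices; see Absil et al. (2013). Its two terms are orthogonal, and they depend on $A$ only through $U'A(I-VV')$ and $(I-UU')AV$, respectively. Hence $\mathcal W=\mathcal P\mathcal W\mathcal P$, and its operator norm is at most $\rho$. On $\mathcal T$, the operator $\mathcal A=(1-q)(I-q\mathcal W)^{-1}$ has norm at most $1-c_0q$. Put

$$L^{(\ell)}=(I-\mathcal W)^{-1}\{\mathcal P(Z\circ E)+\mathcal A^\ell\mathcal P(Z\circ C^*)\}.$$

**Lemma A.4** *Suppose Assumptions A.1–A.3 hold. On $\mathcal E$, $\|\hat C^{(\ell+1)}-\hat C^{(\ell)}\|\lesssim q\zeta\sigma$ for $\ell<n$. Uniformly in $0\le\ell\le\infty$:*

*(i) $\|\Delta^{(\ell)}-L^{(\ell)}\|=O_P(\theta\zeta\sigma)$;*

*(ii) $\langle B,\Delta^{(\ell)}\rangle=O_P(\theta\zeta\sigma\|B\|)$ for any nonrandom $B$;*

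*(iii) $U'\hat U-I_R$, $V'\hat V-I_R$ and $(\hat\Sigma-\Sigma)/\sigma$ are $O_P(\theta\zeta)$.*

**Proof of Theorem 2.2.** We have $\hat U\hat\Sigma\hat V'V=U\Sigma+\Delta^{(\ell)}V$ and $\hat V\hat\Sigma\hat U'U=V\Sigma+\Delta^{(\ell)\prime}U$. By Lemma A.4(iii),

$$\begin{aligned}\hat F^{(\ell)}&=(F^*+\sqrt T\Delta^{(\ell)}V\Sigma^{-1})(I_R+O_P(\theta\zeta)),\\ \hat\Lambda^{(\ell)}&=(\Lambda^*+T^{-1/2}\Delta^{(\ell)\prime}U)(I_R+O_P(\theta\zeta)).\end{aligned}\tag{A.11}$$

The operator $(I-\mathcal W)^{-1}-I$ has norm at most $\rho/c_0$. By telescoping, $\mathcal A^\ell-(1-q)^\ell I$ has norm at most $\ell(1-c_0q)^{\ell-1}q\rho\le\rho/c_0$. Lemma A.4(i) and the moment bound in Step 5 thus give

$$\|\Delta^{(\ell)}-\mathcal P(Z\circ E^{(\ell)})\|=O_P((\zeta+\rho)\theta\sigma).$$

Insert this in (A.11), and use $\mathcal P(A)V=AV$, $U'\mathcal P(A)=U'A$, and $\phi_{F,t}^{(\ell)}=\sqrt T\Sigma^{-1}V'Z_tE_{\cdot t}^{(\ell)}$. ■

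Theorems 2.3–2.4 require the analysis of a single row. Fix $t$, and let $s=s_{F,t}$ and $W_j=\Pi_{\hat C^{(j)}}V$. For an array $x$ with $N$ rows $x_i$, let $\|x\|_g^2=q^{-1}\sum_ig_{it}\|x_i\|^2$.

**Lemma A.5** *Suppose Assumptions A.1–A.3 hold, and let $r_t=\sqrt Ns[\theta\zeta+\theta(Nq)^{-1/4}]$. For any nonrandom sequence $\ell$,*

*(i) $V'\Delta_{\cdot t}^{(\ell)}=V'Z_tE_{\cdot t}^{(\ell)}+O_P(r_t)$ and $\|\Delta_{\cdot t}^{(\ell)}\|=O_P(\theta\sqrt Ns)$;*

*(ii) $\|W_\ell-V\|_g=O_P(\theta)$ and $\|\Delta_{\cdot t}^{(\ell)}\|_g=O_P(\theta\sqrt Ns)$.*

**Proof of Theorem 2.3.** Note that $\|F_t^*\|\le\sqrt T\|X_{\cdot t}\|/\sigma\le s/\bar\sigma$. The expansion in (i) follows from row $t$ of (A.11) and Lemma A.5(i).

Assumption A.4(i) implies $Nq\theta^4\to0$. So the remainder is $o_P(s/(\bar\sigma\sqrt{Nq}))$, which is negligible after standardization. The $i$th summand of $(\Psi_{F,t}^{(\ell)})^{-1/2}\phi_{F,t}^{(\ell)}$ has norm at most $c^{-1/2}\sqrt q\,\|V_i\||E_{it}^{(\ell)}z_{it}|/s$. Since $\|V_i\|\le\theta\sqrt q$ and $\mathbb Ez_{it}^4\le q^{-3}$, the fourth moments of the summands add up to at most $c^{-2}Nq\theta^4\to0$. Lyapunov's theorem proves (i).

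Part (ii) follows in the same way from the column version of Lemma A.5 and $\|\lambda_i^*\|\le s_{\Lambda,i}$. The two influence functions share only the variable $z_{it}$. Its contribution to either standardized sum is $o_P(1)$ by the fourth moment bound, which proves (iii). ■

**Proof of Theorem 2.4.** Write $e_i=E_{it}^{(\ell)}$, $\hat e_i=\hat E_{it}$ and $\ddot V=\hat V\hat\Sigma^{-1}\Sigma$. Then

$$\Psi_{F,t}=\frac{1-q}qT\Sigma^{-1}\Gamma\Sigma^{-1},\qquad\hat\Psi_{F,t}=\frac{(1-\tilde q)q}{\tilde q^2}T\Sigma^{-1}\hat\Gamma\Sigma^{-1},$$

where $\Gamma=\sum_ie_i^2V_iV_i'$ and $\hat\Gamma=q^{-1}\sum_ig_{it}\hat e_i^2\ddot V_i\ddot V_i'$. Assumption A.4(i) gives $(1-q)\mu_{\min}(\Gamma)\ge cs^2$. As $\|\Gamma\|\le Ns^2$, it follows that $NT(1-q)\to\infty$. So the ratio of the two scalar factors tends to one in probability.

The matrix $q^{-1}\sum_ig_{it}e_i^2V_iV_i'$ has mean $\Gamma$ and total variance at most $Nq\theta^4s^4=o(s^4)$. After normalizing by $\Gamma^{-1/2}$, the Cauchy–Schwarz inequality shows that it is enough to prove

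$$q^{-1}\sum_ig_{it}\|\hat e_i\ddot V_i-e_iV_i\|^2=o_P(s^2).\tag{A.12}$$

By Lemma A.4(iii), $\ddot V=W_\ell(I_R+O_P(\theta\zeta))$. Hence $\|\ddot V-V\|_g=O_P(\theta)$ and $\|\ddot V\|_{2,\infty}=O_P(\theta\sqrt q)$. Next,

$$|(1-\tilde q)^\ell-(1-q)^\ell|\le|\tilde q-q|/(q\wedge\tilde q)=O_P(\theta^2),$$

so $\|\hat e-e\|_g=O_P(\theta\sqrt Ns)$ by Lemma A.5(ii). Finally, $\max_ig_{it}e_i^2\le(\sum_ig_{it}e_i^4)^{1/2}=O_P(\sqrt{Nq}\,s^2)$. The left side of (A.12) is thus at most

$$2\max_i(g_{it}e_i^2)\,\|\ddot V-V\|_g^2+2\|\ddot V\|_{2,\infty}^2\|\hat e-e\|_g^2=O_P(\sqrt{Nq}\,\theta^2+Nq\theta^4)s^2=o_P(s^2).$$

The proof for the loadings is the same, with $\hat U$ in place of $\ddot V$. ■

## B Proofs of the main results in Section 3

By Assumption A.5 and Weyl's inequality, Assumption A.2 holds w.p.a.1 for some $c_0>0$, $\bar\sigma$ has a positive probability limit, and $\check\Lambda'\check\Lambda/N\xrightarrow{P}D$. Each rate condition in Theorem 3.1 implies $\eta\xrightarrow{P}0$, because $\sqrt q\,\delta_{NT}\theta\ge1$. The results of Section 2 hold along every sequence of matrices satisfying their conditions. They therefore apply here conditionally on $(F^0,\Lambda^0,\varepsilon)$, and unconditionally by bounded convergence.

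**Proof of Theorem 3.1.** (i) For an array $x_1,\dots,x_N$, let $|x|_4=(N^{-1}\sum_j\|x_j\|^4)^{1/4}$. We have

$$\lambda_j^*=J(\check F'F^0/T)\lambda_j^0+a_j,\qquad a_j=F^{*\prime}\varepsilon_{j\cdot}/T.$$

Since $\|a_j\|^2\le\|\varepsilon_{j\cdot}\|^2/T$, we get $|a|_4=O_P(1)$. Also $F_t^*=J\check F_t=J(Q')^{-1}F_t^0+o_P(1)$. Without any rate condition, therefore, $|\lambda^*|_4=O_P(1)$, $s_{F,t}=O_P(1)$, and $\Psi_{F,t}^{(\ell)}=O_P(1/(Nq))$.

The rate condition and $\theta\zeta\ge1/(Tq)$ imply $\sqrt N/T\to0$. Consequently

$$|a|_4^4\le N^{-1}\big(R\|\varepsilon\|_{\rm sp}^2/T\big)^2=O_P(N^{-1}+NT^{-2})=o_P(1).$$

So $|\lambda^*-JQ\lambda^0|_4$ and $|C_{\cdot t}^*-C_{\cdot t}^R|_4$ are $o_P(1)$, and Hölder's inequality gives

$$\frac1N\sum_j\big\|\lambda_j^*E_{jt}^{(\ell)}-JQ\lambda_j^0e_{jt}^{(\ell)}\big\|^2=o_P(1).\tag{B.1}$$

Use the conditional Chebyshev inequality, Theorem 2.3(i), and $(\Lambda^{*\prime}\Lambda^*/N)^{-1}J\xrightarrow{P}JD^{-1}$ to obtain

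$$\sqrt{Nq}\,(\hat F_t^{(\ell)}-F_t^*)=JD^{-1}Q\frac1{\sqrt{Nq}}\sum_j\lambda_j^0(g_{jt}-q)e_{jt}^{(\ell)}+o_P(1).$$

By Assumption A.6,

$$\sqrt{Nq}\,(F_t^*-J\check H'F_t^0)=JD^{-1}Q\frac1{\sqrt{Nq}}\sum_j\lambda_j^0\,q\varepsilon_{jt}+o_P(1).$$

Adding the two displays proves (i).

(ii) Apply the same argument to $F_s^*=(\Lambda^{*\prime}\Lambda^*)^{-1}\Lambda^{*\prime}(\Lambda^0F_s^0+\varepsilon_{\cdot s})$. The coefficient of $F_s^0$ tends in probability to $JD^{-1}Q\Sigma_\Lambda=J(Q')^{-1}$.

(iii) We use $Q'D^{-1}Q=\Sigma_\Lambda^{-1}$, $Q'Q=\Sigma_F$, and

$$\hat C_{it}^{(\ell)}-C_{it}^0=(\check H^{-1}\lambda_i^0)'(\hat F_t^{(\ell)}-\check H'F_t^0)+\hat F_t^{(\ell)\prime}(\hat\lambda_i^{(\ell)}-\check H^{-1}\lambda_i^0).\tag{B.2}$$

Passing to subsequences, we may assume that $N/T$ has a limit in $[0,\infty]$. If the limit is finite and positive, both (i) and (ii) apply. If $N/T\to\infty$, then (ii) applies, while Theorem 2.3(i) and Assumption A.6 give

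$$\hat F_t^{(\ell)}-\check H'F_t^0=O_P\big((Nq)^{-1/2}+\theta\zeta\big)=o_P((Tq)^{-1/2}).$$

The first term of the asserted expansion is $O_P((Nq)^{-1/2})$ and is negligible as well. The case $N/T\to0$ is symmetric.

Finally, let $R=R_0$. By (A.11) and Lemma A.4(ii), $F^{0\prime}(\hat F^{(\ell)}-\check F)/T=O_P(\theta\zeta)$. With Lemma A.4(iii), this gives $\hat H^{(\ell)}-\check H=O_P(\theta\zeta)$, which is negligible in (i) and (ii). ■

**Proof of Theorem 3.2.** By (B.1), its column version, and $s_{F,t}+s_{\Lambda,i}=O_P(1)$, the eigenvalue bounds in Assumption A.4 hold with probability arbitrarily close to one when $c$ is small. Theorems 2.3–2.4 therefore apply. Since $q\to0$, Assumption A.6 gives

$$F_t^*-J\check H'F_t^0=o_P((Nq)^{-1/2}),\qquad\lambda_i^*-J\check H^{-1}\lambda_i^0=o_P((Tq)^{-1/2}).$$

This proves the first two claims. For the third, (B.2) gives

$$\hat C_{it}^{(\ell)}-C_{it}^0=\lambda_i^{*\prime}\phi_{F,t}^{(\ell)}+F_t^{*\prime}\phi_{\Lambda,i}^{(\ell)}+o_P(1/(\sqrt q\,\delta_{NT})).$$

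The quantity $\lambda_i^{*\prime}\Psi_{F,t}\lambda_i^*+F_t^{*\prime}\Psi_{\Lambda,i}F_t^*$ is of exact order $1/(q\delta_{NT}^2)$ in probability, and its plug-in estimator is ratio consistent. Now apply Theorem 2.3(iii) conditionally. ■

## C Proofs of the technical lemmas

**Proof of Lemma A.1.** (i) Assume $B\ne0$ and let $|a|=\sigma_R(C)/\|B\|_{\rm sp}$. By the Eckart–Young theorem, $C$ is a best rank-$R$ approximation of $C+aB$. So $\|aB\|^2\le\|C+aB-\tilde C\|^2$, that is, $2a\langle B,\tilde C-C\rangle\le\|\tilde C-C\|^2$. Use both signs of $a$.

(ii) Write $Y-\tilde Y=D+\{Y-S_R(Y)\}-\{\tilde Y-S_R(\tilde Y)\}$. Take the inner product with $D$ and apply (i) to both terms in braces. ■

**Proof of Lemma A.2.** We have $|z_{it}|\le1/q$ and $\mathbb Ez_{it}^2\le1/q$. For nonrandom $A$ and $x\ge1$, the scalar and matrix Bernstein inequalities (Tropp (2012, Theorem 1.6)) give

$$|\langle Z,A\rangle|\lesssim\|A\|\sqrt{x/q}+\|A\|_\infty x/q,\qquad\|Z\circ A\|_{\rm sp}\lesssim\|A\|_{\rm rc}\sqrt{x/q}+\|A\|_\infty x/q.\tag{C.1}$$

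The failure probabilities are at most $2e^{-x}$ and $ne^{-x}$, respectively.

For (i), take $x=20\ln n$ and use (A.1). The last bound in (i) uses $z_{it}^2\le(z_{it}+2)/q$ together with $|\sum_iz_{it}A_{it}^2|\lesssim m^2$, which follows from (C.1).

For (ii), take $x=20(k_1+k_2)\ln n$. There are at most $n^{k_1+k_2}$ submatrices with a given value of $k_1+k_2$.

For (iii), condition on the entries of $G$ outside row $t$, and apply (C.1) entrywise with $x=20\ln n$. A union bound finishes the proof. ■

**Proof of Lemma A.3.** (i) Every $C\in\mathcal C_\ell$ has $\|C-C^*\|\le\sigma/2$ and $\|C\|_{\rm rc}\le2Km$. With (A.2), this gives the first two bounds.

Fix $t$. The matrix $C$ either equals $C^*$ or is within $2Km$ of some $C^{(j,t)}\in\mathcal C_\ell$. Let $V_1$ contain the right singular vectors of that matrix. By (A.2),

$$V_C=V_1B_1+\Xi,\qquad\|B_1\|_{\rm sp}\le1,\qquad\|\Xi\|\lesssim\theta\sqrt q.$$

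Decompose $V_{\tilde C}$ in the same way, with $V_2$ in place of $V_1$. Lemma A.2(iii) gives $\|V_1'Z_tV_2\|\lesssim\eta$ and $\|V_1'Z_tX_{\cdot t}\|\lesssim\eta m$. Furthermore,

$$\|Z_tV_1\|^2\le\frac{{\rm tr}(V_1'Z_tV_1)+2R}q\lesssim\frac1q,\qquad\|Z_t\Xi\|\lesssim\frac\theta{\sqrt q},\qquad\|Z_tX_{\cdot t}\|\lesssim\frac m{\sqrt q}.$$

Expanding the products gives the other three bounds.

(ii) We show that for any column $u$ of $U_C$ and any column $v$ of $V_{\tilde C}$,

$$\|Z\circ(uv')\|_{\rm sp}\lesssim\zeta.\tag{C.2}$$

The claim then follows from the SVD of $C$ and Lemma A.2(i).

For sets $S$ of rows and $S'$ of columns, put

$$\mu=\sum_{t\in S}u_t^2,\qquad\nu=\sum_{i\in S'}v_i^2,\qquad Z(S,S')=\sum_{t\in S,\,i\in S'}u_t^2v_i^2z_{it}.$$

By (i), $\sum_i|z_{it}|v_i^2\le2+v'Z_tv\le3$, and likewise for columns. Hence

$$|Z(S,S')|\le3(\mu\wedge\nu).\tag{C.3}$$

For a second bound, assume $\mu,\nu>0$. Let $h_1=\|u\|_\infty^2\wedge\mu$ and $k_1=\lceil\mu/h_1\rceil\le2\mu/h_1$. The vector $(u_t^2\mathbf 1\{t\in S\}/h_1)_t$ has entries in $[0,1]$ and sum at most $k_1$. It is therefore a convex combination of indicators of sets with at most $k_1$ elements. Define $h_2$ and $k_2$ likewise from $v$. Then $|Z(S,S')|$ is at most $h_1h_2$ times the bound in Lemma A.2(ii). Since $(h_1\vee h_2)\ln n/q\lesssim\eta^2$,

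$$|Z(S,S')|\lesssim\eta(\mu\sqrt\nu+\nu\sqrt\mu)+\eta^2(\mu+\nu).\tag{C.4}$$

Now let $x$ and $y$ be unit vectors, and set $f_t=x_t/u_t$ and $p_i=y_i/v_i$, with value zero where the denominator vanishes. Splitting into positive and negative parts costs a factor four, so assume $f,p\ge0$. Then

$$x'[Z\circ(uv')]y=\int_0^\infty\!\!\int_0^\infty Z(\{f>a\},\{p>b\})\,da\,db.$$

Let $\mu_a$ and $\nu_b$ be the masses of these level sets. They satisfy $\int2a\mu_a\,da\le1$, $\int\mu_a\,da\le1$ and $\sqrt{\mu_a}\le1/a$, and likewise for $\nu_b$.

By (C.3), the region $b\le\eta a$ contributes at most $\int3\eta a\mu_a\,da\le3\eta/2$. The same holds for the region $a\le\eta b$. On the remaining region use (C.4), together with

$$\int_0^\infty\mu_a\int_{\eta a}^{a/\eta}(\eta\sqrt{\nu_b}+\eta^2)\,db\,da\le2\eta\ln(1/\eta)+\eta/2$$

and its symmetric counterpart. This proves (C.2).

(iii) By (A.3) and the form of $\mathcal P$, we can write $D_j=a_jV_j'+U_jb_j'$ with $\|a_j\|\vee\|b_j\|\le\|D_j\|$. Here $U_j$ and $V_j$ are singular vector matrices of members of $\mathcal C_\ell$. With $a_{j,t}$ denoting rows,

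$$\langle Z\circ(a_1V_1'),a_2V_2'\rangle=\sum_ta_{1,t}'V_1'Z_tV_2\,a_{2,t},$$

which is at most $M\eta\|a_1\|\|a_2\|$ in absolute value by (i). With superscripts denoting columns,

$$\langle Z\circ(a_1V_1'),U_2b_2'\rangle=\sum_{r,r'\le R}(a_1^r)'[Z\circ(U_2^{r'}(V_1^r)')]\,b_2^{r'},$$

which is at most $M\zeta\|a_1\|\|b_2\|$ in absolute value by (C.2). The other two terms are symmetric. ■

**Proof of Lemma A.4.** Work on $\mathcal E$. For $\ell<n$ write $C,\Delta$ for step $\ell$ and $C^+,\Delta^+$ for step $\ell+1$. Lemma A.1(ii), applied to $\Phi(C)$ and $C$, gives

$$\|C^+-C\|^2\lesssim q\langle E-\Delta+Z\circ(X-C),\,C^+-C\rangle.$$

Since $EV=0$ and $U'E=0$, (A.2) gives $\|EV_C\|+\|E'U_{C^+}\|\lesssim\zeta\sigma$. By (A.3), (A.6) and Lemma A.3(ii), $\|C^+-C\|\lesssim q\zeta\sigma$.

By (A.10), $(1-c_0q)^n\le n^{-8}$ and $\theta^2\ge1/n$, it suffices to prove (i) and (ii) for $\ell\le n$.

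(i) Let $B=\Phi(C)-C^+$. The bound just proved gives $\|B-qE\|_{\rm sp}\lesssim q\zeta\sigma$. Since $BC^{+\prime}=0$, $C^{+\prime}B=0$ and $U\Sigma V'=C^+-\Delta^+$,

$$BV=-B\Delta^{+\prime}U\Sigma^{-1},\qquad U'B=-\Sigma^{-1}V'\Delta^{+\prime}B.$$

Hence $\|\mathcal P(B)+q\mathcal W(\Delta^+)\|\lesssim q\zeta\|\Delta^+\|$. Apply $\mathcal P$ to the identity

$$\Delta^++B=(1-q)\Delta+qE+qZ\circ E-qZ\circ\Delta.$$

Using $\mathcal P(E)=0$, Lemma A.3(iii) and Theorem 2.1, we get, uniformly in $\ell<n$,

$$(I-q\mathcal W)\mathcal P\Delta^+=(1-q)\mathcal P\Delta+q\mathcal P(Z\circ E)+O_P(q\theta\zeta\sigma).$$

The sequence $L^{(\ell)}$ solves this recursion without the remainder. For the initial value, repeat the calculation with $B=X+Z\circ X-\bar C$, for which $\|B-E\|_{\rm sp}\lesssim\eta\sigma$. This gives

$$(I-\mathcal W)\mathcal P(\bar C-C^*)=\mathcal P(Z\circ X)+O_P(\theta\zeta\sigma).$$

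Also $\|\hat C^{(0)}-\bar C\|=O_P(\theta^2\sigma)$. Since $\mathcal A$ has norm at most $1-c_0q$, summing a geometric series gives $\max_{\ell\le n}\|\mathcal P\Delta^{(\ell)}-L^{(\ell)}\|=O_P(\theta\zeta\sigma)$. Finally, Lemma A.1(i) with $B=\Delta-\mathcal P\Delta$ gives $\|\Delta-\mathcal P\Delta\|\le\|\Delta\|^2/(2\sigma)=O_P(\theta^2\sigma)$.

(ii) Let $\|B\|=1$. Taking adjoints,

$$\langle B,L^{(\ell)}\rangle=\langle Z,B_1\circ E+B_2\circ C^*\rangle$$

for nonrandom $B_1,B_2\in\mathcal T$ of norm at most $M$. Each of these has the form $aV'+Ub'$ with $\|a\|\vee\|b\|\le M$, so its $(t,i)$th entry is at most $\theta\sqrt q(\|a_t\|+\|b_i\|)$ in absolute value. By (A.1), the coefficient of $Z$ has Frobenius norm at most $M\theta\sqrt q\,m$ and maximum norm at most $M\theta qm/\sqrt{\ln n}$. Then (C.1) and a union bound give $\max_{\ell\le n}|\langle B,L^{(\ell)}\rangle|\lesssim\eta m\le\theta\zeta\sigma$ w.p.a.1. Combine this with (i).

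(iii) By (A.2), $(U'\hat U)'(U'\hat U)=I_R+O_P(\theta^2)$, and likewise for $V'\hat V$. So $U'\hat U$ and $V'\hat V$ are within $O_P(\theta^2)$ of orthogonal matrices $O_1$ and $O_2$. By (ii), $U'\hat C^{(\ell)}V=\Sigma+O_P(\theta\zeta\sigma)$, and hence

$$O_1\hat\Sigma O_2'=\Sigma+O_P(\theta\zeta\sigma).$$

Weyl's inequality gives the claim for $\hat\Sigma$. It follows that $O_1\Sigma^2-\Sigma^2O_1=O_P(\theta\zeta\sigma^2)$. By Assumption A.2, the off-diagonal entries of $O_1$ are $O_P(\theta\zeta)$. The sign convention then gives $O_1=I_R+O_P(\theta\zeta)$, and the display gives the same for $O_2$. ■

**Proof of Lemma A.5.** Work on $\mathcal E$, and note that $\|X_{\cdot t}\|\le\sqrt Ns$. Unless stated otherwise, $O_P$ bounds indexed by $j$ are uniform in $j\le n$.

*Step 1: terms that involve row $t$ of $G$ twice.* Define $b_0=\|(W_0-V)'Z_tX_{\cdot t}\|$ and, for $j\ge1$,

$$b_j=\|(W_j-V)'Z_tE_{\cdot t}\|+\|W_j'Z_t(W_{j-1}-V)\|\,\|X_{\cdot t}\|.$$

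We claim that for nonrandom weights $\pi_j\ge0$ with bounded sum,

$$\sum_{j\le n}\pi_jb_j=O_P(r_t).\tag{C.5}$$

Let $\tilde W_j=\Pi_{C^{(j,t)}}V$. It is measurable with respect to the sigma-field $\mathcal F_t$ generated by $G$ outside row $t$. By (A.2), (A.9), Lemma A.3(i) and Theorem 2.1,

$$\|W_j-\tilde W_j\|\lesssim\eta\theta\sqrt q,\qquad\|\tilde W_j\|_{2,\infty}\lesssim\theta\sqrt q,\qquad\|\tilde W_j-V\|=O_P(\theta).\tag{C.6}$$

We also have $\|Z_tX_{\cdot t}\|+\|Z_tE_{\cdot t}\|=O_P(\sqrt{N/q}\,s)$. The matrices $Z_tW_j$, $Z_t\tilde W_j$ and $Z_tV$ have norms at most $Mq^{-1/2}$. Replacing every $W$ by $\tilde W$ therefore changes $b_j$ by $O_P(\eta\theta\sqrt Ns)$.

After this replacement, for $A=X,E$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big(\|(\tilde W_j-V)'Z_tA_{\cdot t}\|^2\mid\mathcal F_t\big)\le\frac{\sqrt Ns^2}q\|\tilde W_j-V\|_{2,\infty}\|\tilde W_j-V\|=O_P\big(\theta^2\sqrt{N/q}\,s^2\big).$$

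Similarly,

$$\mathbb E\big(\|\tilde W_j'Z_t(\tilde W_{j-1}-V)\|^2\mid\mathcal F_t\big)\le q^{-1}\|\tilde W_j\|_{2,\infty}^2\|\tilde W_{j-1}-V\|^2=O_P(\theta^4).$$

The conditional Markov inequality, applied to the weighted sum, proves (C.5).

*Step 2: the recursion.* Let $x_j=V'\Delta_{\cdot t}^{(j)}$. For $j<n$ write $C,\Delta,\Pi$ for step $j$ and use the superscript $+$ for step $j+1$. Since $C_{\cdot t}^+=\Pi^+\Phi(C)_{\cdot t}$,

$$x_{j+1}=x_j-V'(I-\Pi^+)C_{\cdot t}+qW_{j+1}'(I+Z_t)(E-\Delta)_{\cdot t}.\tag{C.7}$$

From $\|(I-VV')\Delta_{\cdot t}\|\le\|(I-VV')V_C\|(\|X_{\cdot t}\|+\|\Delta_{\cdot t}\|)$ we get

$$\|\Delta_{\cdot t}\|\le2\|x_j\|+O_P(\theta\sqrt Ns).\tag{C.8}$$

We bound the terms of (C.7) in turn. First, by (A.2) and the step bound in Lemma A.4,

$$\|V'(I-\Pi^+)C_{\cdot t}\|\le\|(I-\Pi^+)V\|\,\|(I-\Pi^+)V_C\|\,\|C_{\cdot t}\|=O_P(q\theta\zeta)(\sqrt Ns+\|\Delta_{\cdot t}\|).$$

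Second, $V'E_{\cdot t}=0$ and $V'=\Sigma^{-1}U'(C^+-\Delta^+)$. Hence

$$W_{j+1}'E_{\cdot t}=\Sigma^{-1}U'\Delta^+E_{\cdot t}-\Sigma^{-1}U'\Delta^+\Pi^+E_{\cdot t}=O_P(\theta\zeta\sqrt Ns).\tag{C.9}$$

Here we used Lemma A.4(ii) and $\|\Pi^+E_{\cdot t}\|=O_P(\theta)\|E_{\cdot t}\|$. The same argument applies to $W_0'E_{\cdot t}$.

Third, $W_{j+1}'\Delta_{\cdot t}=x_j+O_P(\theta)\|\Delta_{\cdot t}\|$.

Fourth, we have the identity

$$\Delta_{\cdot t}=\Pi\Delta_{\cdot t}+(W_j-V)V'X_{\cdot t}.\tag{C.10}$$

With Lemma A.3(i), it gives $\|W_{j+1}'Z_t(E-\Delta)_{\cdot t}-V'Z_tE_{\cdot t}\|\le M\eta\|\Delta_{\cdot t}\|+b_{j+1}$.

Combining these bounds,

$$\|x_{j+1}-(1-q)x_j-qV'Z_tE_{\cdot t}\|\le q\{O_P(\zeta)\|x_j\|+O_P(\theta\zeta\sqrt Ns)+b_{j+1}\}.$$

The sequence $y_j=V'Z_tE_{\cdot t}^{(j)}$ satisfies $y_{j+1}=(1-q)y_j+qV'Z_tE_{\cdot t}$ exactly. Chebyshev's inequality gives

$$\sup_j\|y_j\|\le\|V'Z_tE_{\cdot t}\|+\|V'Z_tC_{\cdot t}^*\|=O_P(\theta\sqrt Ns).$$

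So w.p.a.1, for all $j<n$,

$$\|x_{j+1}-y_{j+1}\|\le(1-q/2)\|x_j-y_j\|+q\{O_P(r_t)+b_{j+1}\}.\tag{C.11}$$

*Step 3: proof of (i).* We have $V'\bar C_{\cdot t}=W_0'(VV'X_{\cdot t}+E_{\cdot t}+Z_tX_{\cdot t})$, with $W_0'V=I_R+O_P(\theta^2)$. By (C.9), (C.5) and $q/\tilde q=1+O_P(\theta^2)$, it follows that $x_0-y_0=O_P(r_t)$.

For $\ell\le n$, iterate (C.11) and apply (C.5) with $\pi_j=q(1-q/2)^{\ell-j}\mathbf 1\{1\le j\le\ell\}$. This gives $x_\ell-y_\ell=O_P(r_t)$. For $\ell>n$, use (A.10), $(1-q)^n\le n^{-8}$, and $r_t\ge\sqrt N\bar\sigma\theta^2\ge n^{-3/2}\sigma$. The second claim in (i) follows from (C.8), since $r_t\lesssim\theta\sqrt Ns$.

*Step 4: proof of (ii).* For every array, $\|x\|_g\le\|x\|/\sqrt q$. If $x$ is $\mathcal F_t$-measurable, then $\mathbb E(\|x\|_g^2\mid\mathcal F_t)=\|x\|^2$. By (C.6) and (A.10),

$$\|W_\ell-V\|_g\le q^{-1/2}\|W_\ell-\tilde W_{\ell\wedge n}\|+\|\tilde W_{\ell\wedge n}-V\|_g=O_P(\theta).$$

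By Lemma A.3(i), $\|\hat V\|_g^2=R+{\rm tr}(\hat V'Z_t\hat V)\lesssim1$. Identity (C.10) holds at every step, so

$$\|\Delta_{\cdot t}^{(\ell)}\|_g\le\|\hat V\|_g\|\Delta_{\cdot t}^{(\ell)}\|+\|W_\ell-V\|_g\|X_{\cdot t}\|=O_P(\theta\sqrt Ns).\qquad■$$
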